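\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RG}{\mathcal{R}^{\mathcal{G}}}
\newcommand{\RH}{\mathcal{R}^{\mathcal{H}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
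\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Frac}{Frac}
\DeclareMathOperator{\Gal}{Gal}

\title{Bounded Sparsity Order Suffices\\
for the Symmetry-Adapted TSSOS Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symmetry-adapted TSSOS hierarchy of Klep, Magron, Metzlaff and Wang gives
semidefinite lower bounds for polynomial optimization problems that are invariant
under a finite group. At each relaxation order it is known to reach the dense
bound after a finite, unspecified number of term sparsity iterations. We show
that an absolute number of iterations is enough once the relaxation order is
large. For every finite group and every symmetry-adapted basis, five iterations
give the dense bound exactly, and four preserve its asymptotic convergence. For
orbit sums, Hironaka bases and generic bases, two iterations give the dense bound
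from an explicit relaxation order on. The number two is optimal: with one
iteration the hierarchy need not converge. The proofs identify the sparsity
blocks with the images of projections in the group algebra of a larger finite
group.
\end{abstract}

\tableofcontents

\section{Introduction}

Symmetry and sparsity both break a semidefinite relaxation into smaller pieces.
Symmetry reduction keeps the value of the relaxation. Term sparsity may lower it,
and the loss is repaired by an iteration that merges pieces again. This article
bounds the number of iterations that are needed when the two reductions are
combined. For large relaxation orders, the bound does not depend on the number of
variables, the group, the basis or the data
(Theorems~\ref{thm:split} and~\ref{thm:general}).

\textbf{Background.}
The moment-sums of squares (SOS) hierarchy of Lasserre \cite{Las01} attaches
lower bounds $f^r$, indexed by a relaxation order $r$, to the minimum $f^*$ of a
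polynomial on a semialgebraic set. By Putinar's theorem \cite{Put93}, they
converge to $f^*$ under the Archimedean hypothesis. For data invariant under a
finite group $\cG$, Gatermann and Parrilo \cite{GP04} and Riener, Theobald,
Andr\'en and Lasserre \cite{RTAL13} compute the same bounds from block diagonal
matrices.

The TSSOS hierarchy of Wang, Magron and Lasserre \cite{WML21} refines the use of
sign symmetries \cite{Lof09}. It has a second parameter, the sparsity order $s$,
which counts rounds of support extension and block closure on a graph of
monomials. Klep, Magron, Metzlaff and Wang \cite{KMMW25} run this iteration on a
symmetry-adapted basis. They prove that the resulting bounds $f^{r,s}$ satisfy
$f^{r,s}=f^r$ for some $s$ depending on $r$ \cite[Thm.~3.5]{KMMW25}, and that
$f^{r,s}$ is nondecreasing in $r$ for fixed $s$ \cite[Thm.~3.6]{KMMW25}. The
corresponding statements for monomials are \cite[Thms.~5.1, 5.2]{WML21}; see also
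\cite{MW23}. More recently, Brosch and Schmucker \cite{BS26} have combined the
two reductions in the opposite order for permutation groups, by means of
invariant chordal extensions.

These convergence results let $s$ grow with $r$, and they do not identify
$\lim_r f^{r,s}$ for any fixed $s$. It is reported in \cite{WML21} that two or
three iterations are typically enough. We are not aware of a theorem of this kind
for general data, even for the trivial group.

\textbf{Contributions.}
Let $n$ be the number of variables and $\delta$ the largest degree in the data.
The following statements hold on the moment side and on the SOS side.
\begin{enumerate}
\item For a class of bases that we call split, $f^{r,2}=f^r$ from an explicit
order on (Theorem~\ref{thm:split}). For a permutation group with orbit sums as
invariant basis, $r\geq 2n^2+\delta$ suffices. Every finite group has a basis for
which $r\geq 4n|\cG|+\delta$ suffices.
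\item For every finite group and every symmetry-adapted basis, there is a
constant $\kappa$ such that
\[
 f^{r,5}=f^r\quad\text{and}\quad f^{r,4}\geq f^{\lfloor r/\kappa\rfloor}
 \qquad\text{for all large } r .
\]
The orders $5$ and $4$ drop to $3$ and $2$ if the squares of the basis invariants
are linearly independent (Theorem~\ref{thm:general}).
\item Sparsity order one does not suffice. There is a quadratic problem on
$[-1,1]^5$ with $f^{r,1}\leq f^*-\frac13$ for all $r$
(Section~\ref{sec:example}).
\end{enumerate}
In particular, asymptotic convergence, polynomial rates and finite convergence
pass from the dense hierarchy to a fixed sparsity order
(Corollary~\ref{cor:conv}).

For monomials, one can follow the iteration through the parities of exponents.
This is not possible in a general basis, where a product of two basis elements
has many terms and cancellations occur. We show instead that the blocks become
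modules over an algebra generated by the support. This algebra determines a
finite group $\cH\supseteq\cG$, and the blocks are cut out by elements of
$\R[\cH]$. Averaging over $\cH$ then turns a dense certificate into a sparse one
of the same degree. The construction of $\cH$ uses the lifting argument of
Gottschling \cite{Got69} and Prill \cite{Pri67}; see \cite{KLM03,Sch08} for
extensions to groups with reflections and to real groups. The description of the
blocks is a self-adjoint counterpart of Auslander's description of endomorphisms
over an invariant ring \cite{Aus62}.

\textbf{Structure of the article.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:sparsity} recalls
the hierarchy, treats sparsity order one and develops the tools common to both
theorems. The theorems are proved in Section~\ref{sec:main}, and
Section~\ref{sec:conclusion} lists what remains open. The lifting argument is
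given in Appendix~\ref{app:lift}.

\section{Preliminaries on Invariant Sums of Squares}\label{sec:prelim}

Let $\cG\subseteq\mathrm{GL}_n(\R)$ be a finite group. It acts on
$S:=\R[x_1,\ldots,x_n]$ by $(\sigma p)(X)=p(\sigma^{-1}X)$, with invariant ring
$A:=S^{\cG}$. Given $f\in A$ and nonzero $g_1,\ldots,g_\ell\in A$, we study
\begin{equation}\tag{POP}
 f^*:=\inf\{f(X)\mid X\in\R^n,\ g_1(X)\geq0,\ldots,g_\ell(X)\geq0\}.
\end{equation}
Put $g_0:=1$, $d_k:=\lceil\deg(g_k)/2\rceil$,
$\delta:=\max\{1,\deg f,\deg g_1,\ldots,\deg g_\ell\}$ and
$r_{\min}:=\lceil\delta/2\rceil$. For a graded space or a set of homogeneous
polynomials, the subscripts $d$ and $\leq d$ select degree $d$ and degree at most
$d$.

\subsection{Symmetry-Adapted Bases}

For a finite group $\cH\subseteq\mathrm{GL}_n(\R)$, the group algebra $\R[\cH]$
acts faithfully on $S$, by the linear independence of field automorphisms. It
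contains the \textbf{Reynolds operator} $\RH:=|\cH|^{-1}\sum_{\sigma\in\cH}\sigma$
and has the involution $\sigma^*:=\sigma^{-1}$, for which
\begin{equation}\label{eq:adjoint}
 \RH\big((ap)\,q\big)=\RH\big(p\,(a^*q)\big),\qquad a\in\R[\cH],\ p,q\in S .
\end{equation}
A \textbf{projection} in $\R[\cH]$ is an element $\omega$ with
$\omega=\omega^2=\omega^*$. We write
\[
 \ip pq:=\RG(pq)\in A .
\]
This form is $A$-bilinear. Both $\ip pp$ and $\RH(p^2)$ are nonzero for $p\neq0$,
being averages of real squares.

\begin{definition}\label{def:basis}
Choose a nonzero projection $\eps_i$ in each of the $h$ simple factors of
$\R[\cG]$, numbered so that $\eps_1=\RG$. A \textbf{symmetry-adapted basis}
consists of a homogeneous basis $\cS^{(i)}$ of $\eps_iS$ for each $i$, with
$1\in\cS^{(1)}$. Its elements are called \textbf{nodes}, and those of $\cS^{(1)}$
are the \textbf{basis invariants}. For $a\in A$, $\supp(a)$ is the set of basis
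invariants that occur in the expansion of $a$. We say that $a$ \textbf{meets} a
set $\cB\subseteq\cS^{(1)}$ if $\supp(a)\cap\cB\neq\emptyset$.
\end{definition}

This covers the real bases of \cite[Sec.~2.2]{KMMW25}, whatever the type of the
irreducible representation. Indeed, write one of the complex operators
$\mathbf P^{(i)}_1$ used there as $a+\sqrt{-1}\,b$ with $a,b\in\R[\cG]$. The real
and imaginary parts of its image span $aS+bS=\eps S$, where $\eps$ is the
projection that generates the right ideal $a\R[\cG]+b\R[\cG]$.

The element $\sum_{\sigma\in\cG}\sigma\eps_i\sigma^{-1}$ acts on the $i$-th real
irreducible representation as a nonzero positive semidefinite equivariant
operator, hence as a positive scalar. It acts as zero on the others. Therefore
\begin{equation}\label{eq:unity}
 1=\sum_{i=1}^h c_i\sum_{\sigma\in\cG}\sigma\eps_i\sigma^{-1}
 \qquad\text{for some } c_1,\ldots,c_h>0 .
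\end{equation}

\subsection{Invariant Theory}

We use three classical facts, valid for every finite group; see
\cite[Ch.~2]{Stu08}.
\begin{itemize}
\item[(F1)] There are \textbf{primary invariants}, that is, homogeneous
$\theta_1,\ldots,\theta_n\in A$ whose only common complex zero is the origin.
They can be chosen of degree at most $|\cG|$. For any choice, $S$ and $A$ are
free $\R[\theta_1,\ldots,\theta_n]$-modules with homogeneous bases of degree at
most $\sum_j(\deg\theta_j-1)$.
\item[(F2)] (Noether) The algebra $A$ is generated in degree at most $|\cG|$.
\item[(F3)] (Molien) The function $j\mapsto\dim A_{|\cG|j}$, $j\geq0$, is a
polynomial of degree $n-1$.
\end{itemize}

\section{Term Sparsity and Hidden Symmetry}\label{sec:sparsity}

\subsection{The Symmetry-Adapted TSSOS Hierarchy}

\begin{definition}\label{def:tsp}
Let $r_{\min}\leq r\leq\infty$. The initial support is
\[
 \cB_{r,0}:=\supp(f)\cup\bigcup_{k=1}^\ell\supp(g_k)\cup
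 \bigcup_{i=1}^h\ \bigcup_{w\in\cS^{(i)}_{\leq r}}\supp\ip ww .
\]
For $s\geq1$, $1\leq i\leq h$ and $0\leq k\leq\ell$, proceed as follows.
\begin{enumerate}
\item \emph{Support extension.} The graph $\Gamma^{(i)}_{r,s,k}$ has vertex set
$\cS^{(i)}_{\leq r-d_k}$. Two vertices $u,v$ are adjacent if $g_k\ip uv$ meets
$\cB_{r,s-1}$.
\item \emph{Block closure.} The connected components of $\Gamma^{(i)}_{r,s,k}$
are its \textbf{blocks}. The set $\cB_{r,s}$ is the union of $\supp(g_k\ip uv)$
over all $i,k$ and all $u,v$, possibly equal, in a common block of
$\Gamma^{(i)}_{r,s,k}$.
\end{enumerate}
\end{definition}

\begin{remark}
This is the iteration of \cite{KMMW25} with maximal chordal extensions. The
formulas printed in \cite[Def.~3.3]{KMMW25} collect the support before the
closure, and separately for each $i$. We collect it after the closure and over
all $i$. This is what the proof of \cite[Thm.~3.5]{KMMW25} uses, and for the
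trivial group it is the iteration of \cite{WML21}.
\end{remark}

By \eqref{eq:adjoint} and \eqref{eq:unity}, the invariants $\ip uv$ with
$u,v\in\cS^{(i)}_{\leq r}$, $1\leq i\leq h$, span $A_{\leq2r}$. So every element
of $\cB_{r,s-1}$ occurs in one of them, and $\cB_{r,s-1}\subseteq\cB_{r,s}$.
Induction on $s$ shows that supports and graphs also increase with $r$, and that
those for $r=\infty$ are the unions of those for finite $r$.

For finite $r$, let $\cQ_r$ be the convex cone generated by the invariants
$g_k\ip pp$ with $0\leq k\leq\ell$ and $p\in S_{\leq r-d_k}$. Let $\cQ_{r,s}$ be
the subcone generated by those for which $p$ lies in the span of one block of
some $\Gamma^{(i)}_{r,s,k}$. The bounds of \textbf{relaxation order} $r$ and
\textbf{sparsity order} $s$ are
\begin{align*}
 f^{r,s}_{\mathrm{mom}}&:=\inf\{L(f)\mid L\in(A_{\leq2r})^*,\ L(1)=1,\
 L\geq0\text{ on }\cQ_{r,s}\},\\
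 f^{r,s}_{\mathrm{sos}}&:=\sup\{\lambda\in\R\mid f-\lambda\in\cQ_{r,s}\}.
\end{align*}
With $\cQ_r$ in place of $\cQ_{r,s}$ we obtain $f^r_{\mathrm{mom}}$ and
$f^r_{\mathrm{sos}}$, which are the dense Lasserre bounds by averaging over
$\cG$. A statement without subscripts is asserted for both the moment and the SOS
bounds. For instance, $f^{r,s}\leq f^{r,s+1}\leq f^r\leq f^*$.

\subsection{Example: Sparsity Order One Does Not Converge}\label{sec:example}

Take $n=5$, the trivial group, the monomial basis and, with indices modulo $5$,
\[
 f=\sum_{j=1}^5x_jx_{j+1},\qquad g_j=1-x_j^2 .
\]
The quadratic module is Archimedean. Since $f$ is multilinear, its minimum is
attained at a vertex of the cube, and $f^*=-3$ because the cycle is odd.

Put $y_j:=x_jx_{j+1}$. Define a linear form $L$ that vanishes on the ideal
$(g_1,\ldots,g_5)$ by its values on squarefree monomials: $L(1)=1$,
$L(y_j)=-\frac23$, $L=\frac13$ on all others of even degree, and $L=0$ in odd
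degree. The localizing matrices of $L$ for $g_1,\ldots,g_5$ are zero.

Two monomials are adjacent in $\Gamma^{(1)}_{r,1,0}$ only if their product is a
square or some $y_j$. Modulo the ideal, each block therefore maps into
$\{1,y_1,\ldots,y_5\}$, into $\{x_1,\ldots,x_5\}$, or to a single monomial. We
check the moment matrix of $L$ on these sets.
\begin{itemize}
\item On the first set, the Schur complement of the entry $L(1)$ is
$\frac23I-\frac19J$, where $J$ is the $5\times5$ all-ones matrix. Its eigenvalues
are $\frac23$ and $\frac19$.
\item On the second set, the matrix is circulant with eigenvalues
$1-\frac43\cos\varphi+\frac23\cos2\varphi=\frac13(1-2\cos\varphi)^2$, where
$\varphi\in\frac{2\pi}5\mathbb Z$.
\item On a single monomial, the matrix is $(1)$.
\end{itemize}
Thus $L$ is feasible for every $r$, and
\[
 f^{r,1}_{\mathrm{sos}}\leq f^{r,1}_{\mathrm{mom}}\leq L(f)=-\tfrac{10}3
 =f^*-\tfrac13 .
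\]

\subsection{From Blocks to Projections}

Our first tool says that one iteration can cancel a factor that belongs to the
support.

\begin{lemma}[Division]\label{lem:division}
Let $r_{\min}\leq r\leq\infty$ and $s\geq0$. Let $a\in A$ and $b\in\cB_{r,s}$
have degree at most $r$. If $ab$ meets $\cB_{r,s}$, then $a$ meets $\cB_{r,s+1}$.
\end{lemma}
\begin{proof}
There is $e\in\supp(a)$ such that $eb=\ip eb$ meets $\cB_{r,s}$. Also
$\ip b1=b\in\cB_{r,s}$. So $e$, $b$ and $1$ lie in one block of
$\Gamma^{(1)}_{r,s+1,0}$, and $e=\ip e1\in\cB_{r,s+1}$.
\end{proof}

Next, an algebra that contains enough diagonal squares $\ip ww$ comes from a
finite linear group. The proof is in Appendix~\ref{app:lift}.

\begin{proposition}[Hidden Symmetry]\label{prop:lift}
Let $B\subseteq A$ be a graded subalgebra and $N\geq1$. Assume that $S_{\leq N}$
generates $S$ as a $B$-module, and that $\ip ww\in B$ for all nodes $w$ of degree
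at most $N$. Let $\cH\supseteq\cG$ be the group of all elements of
$\mathrm{GL}_n(\R)$ that fix $B$ pointwise. Then $\cH$ is finite, it preserves
$A$, and $\Frac B=\R(x)^{\cH}$.
\end{proposition}

The following criterion recognizes the projections of $\R[\cH]$ among the linear
operators on $S$.

\begin{proposition}\label{prop:projection}
Let $B$ and $\cH$ be as in Proposition~\ref{prop:lift}. Let $\cC$ be a set of
algebra generators of $B$ with $1\in\cC$, and let $0\neq g\in B$. Let
$\pi:A\to A$ be a linear map such that
\begin{equation}\label{eq:pi}
 \pi\circ\RH=\pi\ \text{ on }A,\qquad
 \pi(qA)\neq0\ \text{ for all nonzero }q\in A .
\end{equation}
Then the symmetric bilinear map $[p,q]:=\pi(g\ip pq)$ is nondegenerate on $S$.
Moreover, every linear map $P:S\to S$ with $P^2=P$ and
\begin{equation}\label{eq:criterion}
 [b\,Pp,q]=[bp,Pq]\qquad\text{for all } b\in\cC,\ p,q\in S
\end{equation}
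is the action of a projection in $\R[\cH]$.
\end{proposition}
\begin{proof}
If $p\neq0$, then $[ap,p]=\pi(ag\ip pp)\neq0$ for some $a\in A$. This is
nondegeneracy.

\emph{Linearity.} The case $b=1$ of \eqref{eq:criterion} says that $P$ is
self-adjoint. Hence $[b\,Pp,q]=[P(bp),q]$ for $b\in\cC$, and so $P$ is
$B$-linear. Since $S$ is a domain and $S^{\cH}\subseteq\Frac B$, the map $P$ is
$S^{\cH}$-linear.

\emph{Orthogonality.} Let $p,q\in S$ and $y:=g\,\RH\big(Pp\cdot(q-Pq)\big)$. For
$a\in A$ and $b:=\RH(a)$, the first condition in \eqref{eq:pi} gives
\[
 \pi(ay)=\pi(by)=[b\,Pp,\,q-Pq]=[P(bp),\,q-Pq]=0 .
\]
The second condition gives $y=0$. Consequently
\begin{equation}\label{eq:orth}
 \RH(Pp\cdot q)=\RH(p\cdot Pq),\qquad
 \RH\big((Pp)^2\big)\leq\RH(p^2)\ \text{ on }\R^n .
\end{equation}

\emph{Constant coefficients.} The field $\R(x)$ is the localization of $S$ at the
nonzero elements of $S^{\cH}$. So $P$ extends to an $\R(x)^{\cH}$-linear
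endomorphism of $\R(x)$. By Galois theory, $P=\sum_{\sigma\in\cH}\phi_\sigma\sigma$
with $\phi_\sigma\in\R(x)$.

Let $Z\in\CC^n$ have trivial stabilizer in $\cH$. By interpolation, choose
$p_\tau\in\CC[x]$ for $\tau\in\cH$ such that $(\sigma p_\tau)(Z)$ is $1$ for
$\sigma=\tau$ and $0$ otherwise. Apply Cramer's rule to the equations
$\sum_\sigma\phi_\sigma\cdot\sigma p_\tau=Pp_\tau\in\CC[x]$. It shows that each
$\phi_\tau$ is regular at $Z$, with $\phi_\tau(Z)=(Pp_\tau)(Z)$. The poles of
$\phi_\tau$ thus lie in the fixed spaces of the elements $\sigma\neq1$ of $\cH$.
These spaces are defined over $\R$, so the reduced denominator of $\phi_\tau$ is
a product of real linear forms.

If $Z$ is real, we can take $p_\tau$ real, and \eqref{eq:orth} yields
\[
 \phi_\tau(Z)^2\leq|\cH|\,\RH\big((Pp_\tau)^2\big)(Z)
 \leq|\cH|\,\RH(p_\tau^2)(Z)=1 .
\]
So $\phi_\tau$ is bounded on a dense subset of $\R^n$ and has no pole along a
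real hyperplane. It is then a bounded polynomial, hence constant. Thus $P$ is the
action of some $\omega\in\R[\cH]$. Faithfulness gives $\omega^2=\omega$, and
\eqref{eq:adjoint} and \eqref{eq:orth} give $\omega^*=\omega$.
\end{proof}

The group $\cH$ need not permute the blocks. Nevertheless, averaging over $\cH$
produces sparse certificates.

\begin{proposition}[Transfer]\label{prop:transfer}
Let $\cH\supseteq\cG$ be a finite linear group that fixes $f,g_1,\ldots,g_\ell$,
and let $r_{\min}\leq m\leq r<\infty$. Assume that, for all $i$ and $k$, we have
$\eps_i=\sum_{\omega\in\Omega_{i,k}}\omega$ for a finite set $\Omega_{i,k}$ of
projections in $\R[\cH]$, and that each space $\omega S_{\leq m-d_k}$,
$\omega\in\Omega_{i,k}$, lies in the span of one block of $\Gamma^{(i)}_{r,s,k}$.
Then $\RH(\cQ_m)\subseteq\cQ_{r,s}$ and $f^{r,s}\geq f^m$.
\end{proposition}
\begin{proof}
Fix $k$ and $p\in S_{\leq m-d_k}$. For $a\in\R[\cH]$ put
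$\Phi(a):=\sum_{\tau\in\cH}\ip{a\tau p}{\tau p}$. Then
\[
 \sum_{\tau\in\cH}\ip{a\tau p}{b\tau p}=\Phi(ab^*),\qquad a,b\in\R[\cH],
\]
as one sees for $b\in\cH$ by reindexing the sum. It follows that
$\Phi(\sigma a\sigma^{-1})=\Phi(a)$ for $\sigma\in\cG$, and that
$\Phi(\omega)=\sum_\tau\ip{\omega\tau p}{\omega\tau p}$ for every projection
$\omega$. Applying $\Phi$ to \eqref{eq:unity}, we obtain
\[
 |\cH|\,\RH(p^2)=\Phi(1)=|\cG|\sum_{i=1}^hc_i\sum_{\omega\in\Omega_{i,k}}\
 \sum_{\tau\in\cH}\ip{\omega\tau p}{\omega\tau p}.
\]
Hence $\RH(g_k\ip pp)=g_k\RH(p^2)\in\cQ_{r,s}$, which proves the inclusion.

If $f-\lambda\in\cQ_m$, then $f-\lambda=\RH(f-\lambda)\in\cQ_{r,s}$. If $L$ is
feasible for $f^{r,s}_{\mathrm{mom}}$, then $L\circ\RH$ is feasible for
$f^m_{\mathrm{mom}}$ and has the same value at $f$.
\end{proof}

\section{Exactness and Convergence at Bounded Sparsity Order}\label{sec:main}

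\subsection{Split Bases}

\begin{definition}\label{def:split}
A symmetry-adapted basis is \textbf{split} if there are primary invariants
$\theta_1,\ldots,\theta_n$ of degree at least two and a set
$\cE\subseteq\cS^{(1)}$ with the following properties.
\begin{enumerate}
\item The algebra $\Theta:=\R[\theta_1,\ldots,\theta_n]$ is contained in
$\spn\cE$, and the coordinate projection $\pi:A\to\spn\cE$ is $\Theta$-linear.
\item Each element of $\cE$ lies in $\supp\ip ww$ for some node $w$.
\end{enumerate}
In this case we put $D:=\sum_j(\deg\theta_j-1)$.
\end{definition}

The definition does not involve $f$ or the $g_k$. In the examples below, the
bases $\cS^{(i)}$ with $i\geq2$ are arbitrary.

\begin{example}\label{ex:split}
\begin{enumerate}
\item \emph{Orbit sums.} Let $\cG$ permute the variables, and let $\cS^{(1)}$
consist of the orbit sums $m_\alpha$ of the monomials $x^\alpha$. Take
$\theta_j=x_1^{2j}+\cdots+x_n^{2j}$ and $\cE=\{m_{2\alpha}\}$. Then $\pi$ deletes
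all monomials with an odd exponent, and $m_{2\alpha}$ occurs in $m_\alpha^2$. The
basis is split with $D=n^2$. This includes the monomial basis of \cite{WML21}.
\item \emph{Hironaka bases.} Let $\cG$ be arbitrary. Let $p_1,\ldots,p_n$ be
primary invariants, and let $\eta_1=1,\eta_2,\ldots$ be a homogeneous basis of
$A$ over $\R[p_1,\ldots,p_n]$. The basis $\cS^{(1)}=\{p^\alpha\eta_l\}$ is split,
with $\theta_j=p_j^2$ and $\cE=\{p^{2\alpha}\}$. By (F1), the $p_j$ can be chosen
so that $D<2n|\cG|$.
\item \emph{Generic bases.} Suppose that every basis invariant of even degree
occurs in some $\ip ww$. This holds if $\cS^{(1)}$ is chosen generically, one
degree after the other. Then the basis is split, with $\theta_j=p_j^2$ as above
and $\cE$ the set of all basis invariants of even degree.
\end{enumerate}
\end{example}

\begin{theorem}\label{thm:split}
For every finite group and every split basis,
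\[
 f^{r,2}_{\mathrm{mom}}=f^r_{\mathrm{mom}}\quad\text{and}\quad
 f^{r,2}_{\mathrm{sos}}=f^r_{\mathrm{sos}}\qquad\text{for all }r\geq2D+\delta .
\]
\end{theorem}
\begin{proof}
By homogeneity, the second property in Definition~\ref{def:split} gives
$\cE_{\leq2r}\subseteq\cB_{r,0}$. So $\pi$ annihilates every element of
$A_{\leq2r}$ that does not meet $\cB_{r,0}$.

\emph{The group.} Let $\cC$ be the set of elements of $\cB_{r,0}$ of degree at
most $r$, and let $B$ be the algebra it generates. Then $B$ contains $f$, the
$g_k$, and $\ip ww$ for all nodes of degree at most $D$. It contains $\Theta$,
because $\deg\theta_j\leq2D$. By (F1), Proposition~\ref{prop:lift} applies with
$N=D$ and gives a group $\cH$.

We check \eqref{eq:pi}. Let $\sigma\in\cH$ and $e\in\cS^{(1)}_{\leq D}$. Since
$e^2\in B$, we have $\sigma e=\pm e$. If $e\in\cE$, then $e\in\cC$ and
$\sigma e=e$. So $\pi(\sigma e)=\pi(e)$ in all cases. These $e$ generate $A$ over
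$\Theta$, and both $\pi$ and $\sigma$ are $\Theta$-linear. Hence
$\pi\circ\RH=\pi$. Next, a nonzero $q\in A$ satisfies a monic equation over
$\Theta$ with nonzero constant term. This term lies in $qA$ and is fixed by
$\pi$, so $\pi(qA)\neq0$.

\emph{The blocks.} Fix $i$ and $k$, and put $[p,q]:=\pi(g_k\ip pq)$. This map is
$\Theta$-bilinear, and it is nondegenerate by Proposition~\ref{prop:projection}.
For a block $Y$ of $\Gamma^{(i)}_{r,2,k}$, let $\Pi_Y:S_{\leq r-d_k}\to\spn Y$ be
$\eps_i$ followed by the coordinate projection. For $p,q\in S_{\leq r-d_k}$,
\eqref{eq:adjoint} gives
\begin{equation}\label{eq:Delta}
 \Delta:=g_k\big(\ip{\Pi_Yp}q-\ip p{\Pi_Yq}\big)
 =g_k\ip{\Pi_Yp}{\eps_iq-\Pi_Yq}-g_k\ip{\eps_ip-\Pi_Yp}{\Pi_Yq}.
\end{equation}
This is a linear combination of terms $g_k\ip uv$, where $u\in Y$ and $v$ is a
vertex outside $Y$. Therefore $\Delta$ does not meet $\cB_{r,1}$, and
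\begin{equation}\label{eq:sa}
 [\Pi_Yp,q]=[p,\Pi_Yq],\qquad p,q\in S_{\leq r-d_k}.
\end{equation}
Note that $D\leq r-d_k$. If $p,q\in S_{\leq D}$, then
$\deg\Delta\leq2D+\delta\leq r$. By Lemma~\ref{lem:division}, $b\Delta$ then does
not meet $\cB_{r,0}$ for any $b\in\cC$. Thus
\begin{equation}\label{eq:sab}
 [b\,\Pi_Yp,q]=[bp,\Pi_Yq],\qquad b\in\cC,\ p,q\in S_{\leq D}.
\end{equation}

\emph{The projections.} Let $\cF\subseteq S_{\leq D}$ be a basis of $S$ over
$\Theta$. Let $P_Y:S\to S$ be the $\Theta$-linear map that agrees with $\Pi_Y$ on
$\cF$. By \eqref{eq:sab} and $\Theta$-bilinearity, $P_Y$ satisfies
\eqref{eq:criterion}. For $p\in S_{\leq r-d_k}$ and $q\in\cF$, this and
\eqref{eq:sa} give
\[
 [P_Yp,q]=[p,P_Yq]=[p,\Pi_Yq]=[\Pi_Yp,q].
\]
By $\Theta$-bilinearity and nondegeneracy, $P_Y=\Pi_Y$ on all of
$S_{\leq r-d_k}$. In particular, the identities $P_Y^2=P_Y$ and
$\sum_YP_Y=\eps_i$ hold on $\cF$, hence on $S$. By
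Proposition~\ref{prop:projection}, each $P_Y$ is a projection in $\R[\cH]$.
Proposition~\ref{prop:transfer} with $m=r$ now gives $f^{r,2}\geq f^r$. The
reverse inequality always holds.
\end{proof}

The basis in Section~\ref{sec:example} is split, and there $f^r\to f^*$. So the
sparsity order in Theorem~\ref{thm:split} cannot be lowered.

\subsection{Arbitrary Bases}

We say that a basis has \textbf{independent squares} if the polynomials $e^2$,
$e\in\cS^{(1)}$, are linearly independent. This is the case when the basis
invariants have distinct leading monomials for some monomial order, as they do
after Gaussian elimination. For the rest of this section, put
\[
 t:=\begin{cases}0&\text{if the basis has independent squares,}\\
 2&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:general}
For every finite group, every symmetry-adapted basis and all invariant data
$f,g_1,\ldots,g_\ell$, there are constants $\kappa$ and $r_0$ such that
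\begin{enumerate}
\item $f^{r,t+2}\geq f^m$ for all $m\geq r_{\min}$ and $r\geq\kappa m$;
\item $f^{r,t+3}=f^r$ for all $r\geq r_0$.
\end{enumerate}
\end{theorem}

The main obstacle is the second condition in \eqref{eq:pi}: a whole ideal might
fail to meet the support. The next three lemmas exclude this after $t$
iterations.

\begin{lemma}\label{lem:generators}
For each integer $\beta\geq1$ there is $N=N(\beta)\geq\max\{\beta,r_{\min}\}$
such that the elements $b\in\cB_{N,0}$ with $\beta\leq\deg b\leq N$ generate an
ideal of $S$ that contains $S_d$ for all $d>N$. In particular, every node
$u\in\cS^{(i)}$ with $\deg u>N$ is a linear combination of products $bv$, with
$b$ as above, $v\in\cS^{(i)}$ and $\deg v\leq\deg u-\beta$.
\end{lemma}
\begin{proof}
Consider a common complex zero of the elements of $\cB_{\infty,0}$ of degree at
least $\beta$. It is a zero of $e^2$ for every basis invariant $e$ of degree at
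least $\beta$. It is therefore a zero of the $\beta$-th power of every primary
invariant, so it is the origin. By Hilbert's basis theorem and the
Nullstellensatz, finitely many of these elements generate an ideal that contains
$S_d$ for all large $d$. This gives $N$. For the last claim, write
$u=\sum_jb_jp_j$ homogeneously, apply $\eps_i$ and expand each $\eps_ip_j$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Let $r\geq N(\beta)$. Every basis invariant $u$ with $\deg u\leq(r+\beta)/2$ lies
in the same block of $\Gamma^{(1)}_{r,2,0}$ as a basis invariant of degree at
most $N(\beta)$.
\end{lemma}
\begin{proof}
Suppose that $\deg u>N(\beta)$. Since $\deg u\leq r$, the square $u^2$ meets
$\cB_{r,0}$. Expand one factor $u$ by Lemma~\ref{lem:generators}. Then some
product $buv$ meets $\cB_{r,0}$, and $\deg(uv)\leq2\deg u-\beta\leq r$. By
Lemma~\ref{lem:division}, $uv$ meets $\cB_{r,1}$. So $u$ is adjacent to the node
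$v$ of smaller degree, and we conclude by induction.
\end{proof}

\begin{lemma}\label{lem:multiple}
There is an integer $\kappa_0$ with the following property. For all
$m\geq r_{\min}$ and all nonzero $q\in A_{\leq2m}$, there is
$a\in A_{\leq\kappa_0m}$ such that $aq$ meets $\cB_{\kappa_0m,t}$.
\end{lemma}
\begin{proof}
Put $N:=N(1)$ and $\mu:=\dim A_{\leq N}$. We claim that for $d\geq N$,
\begin{equation}\label{eq:density}
 \cB_{2d,t}\text{ has at least }\mu^{-1}\dim A_d\text{ elements of degree }2d .
\end{equation}
For $t=0$ this follows from the independence of the squares. Let $t=2$ and
$A_d\neq0$. By Lemma~\ref{lem:descent}, the basis invariants of degree $d$ lie in
at most $\mu$ blocks of $\Gamma^{(1)}_{2d,2,0}$. One block contains at least
$\mu^{-1}\dim A_d$ of them. Their products with a fixed one among them are
linearly independent and lie in $\spn\cB_{2d,2}$. This proves \eqref{eq:density}.

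We will find a homogeneous $a$, so we may replace $q$ by its homogeneous part of
top degree $l\leq2m$. Put $\nu:=|\cG|$ and $\chi(j):=\dim A_{\nu j}$, and let
$j=cm$ for an integer $c\geq N$. By (F3), the subspace $q^\nu A_{\nu(2j-l)}$ of
$A_{2\nu j}$ has codimension
\[
 \chi(2j)-\chi(2j-l)=O(mj^{n-2})=O(j^{n-1}/c),
\]
with an implied constant that depends only on $\cG$. Fix $c$, independently of
$m$ and $q$, so large that this codimension is less than $\chi(j)/\mu$. By
\eqref{eq:density}, the elements of $A_{2\nu j}$ that do not meet
$\cB_{2\nu j,t}$ form a subspace of codimension at least $\chi(j)/\mu$. It cannot
contain $q^\nu A_{\nu(2j-l)}$. So $\kappa_0:=2\nu c$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first describe the blocks for $r=\infty$ and then truncate. Put $N:=N(1)$.

\emph{Infinite relaxation order.} Let $B$ be the algebra generated by
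$\cC:=\cB_{\infty,t}$. By Lemma~\ref{lem:generators} and induction on the degree,
$S_{\leq N}$ generates $S$ over $B$. Proposition~\ref{prop:lift} gives a group
$\cH$, which fixes $f$ and the $g_k$. As $B$ contains the square of every basis
invariant, $\cH$ acts on each basis invariant by signs. Let
$\cI\subseteq\cS^{(1)}$ be the set of those fixed by $\cH$. Then
$S^{\cH}=\spn\cI$, and $\RH$ acts on $A$ as the coordinate projection onto
$\spn\cI$. Let $\pi$ be the coordinate projection onto $\spn\cC$. It satisfies
\eqref{eq:pi}, by the inclusion $\cC\subseteq\cI$ and Lemma~\ref{lem:multiple}.

Let $Y$ be a block of $\Gamma^{(i)}_{\infty,t+2,k}$, and let $\Pi_Y:S\to\spn Y$
be $\eps_i$ followed by the coordinate projection. For all $p,q\in S$, the
invariant $\Delta$ in \eqref{eq:Delta} does not meet $\cB_{\infty,t+1}$. By
Lemma~\ref{lem:division}, $\pi(b\Delta)=0$ for all $b\in\cC$. This is
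\eqref{eq:criterion} with $g=g_k$. By Proposition~\ref{prop:projection}, $\Pi_Y$
is a projection in $\R[\cH]$.

In particular, $\spn Y=\Pi_YS$ is an $S^{\cH}$-module generated by $Y_{\leq N}$.
So there are finitely many blocks, and $\sum_Y\Pi_Y=\eps_i$. Finitely many paths
connect the nodes within the sets $Y_{\leq N}$. We can therefore choose
$r_1\geq N+\delta$ such that, for all $i$, $k$ and $Y$, the set $Y_{\leq N}$ lies
in one block of $\Gamma^{(i)}_{r_1,t+2,k}$.

\emph{Proof of 1.} Put $\kappa:=\max\{r_1,\kappa_0+2\}$ and let $r\geq\kappa m$.
By Proposition~\ref{prop:transfer}, it suffices to connect every
$u\in Y_{\leq m-d_k}$ to $Y_{\leq N}$ in $\Gamma^{(i)}_{r,t+2,k}$.

Let $\deg u>N$. Apply Lemma~\ref{lem:multiple} to $q=g_k\ip uu$ and expand $au$
in the basis $\cS^{(i)}$. We obtain a node $w$ with
$\deg w\leq(\kappa_0+1)m-d_k$ such that $g_k\ip wu$ meets $\cB_{r,t}$. Now expand
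$u$ by Lemma~\ref{lem:generators}. We obtain $b\in\cB_{N,0}$ with $\deg b\leq N$
and a node $v$ with $\deg v<\deg u$ such that $b\,g_k\ip wv$ meets $\cB_{r,t}$.
Since
\[
 \deg\big(g_k\ip wv\big)\leq(\kappa_0+2)m\leq r,
\]
Lemma~\ref{lem:division} shows that $g_k\ip wv$ meets $\cB_{r,t+1}$. Hence $u$,
$w$ and $v$ lie in one block of $\Gamma^{(i)}_{r,t+2,k}$. In particular $v\in Y$,
and induction on $\deg u$ completes the argument.

\emph{Proof of 2.} Put $c:=N+\delta$ and $\beta:=c+2|\cH|$. Let $Y_1$ be the
block of $1$ in $\Gamma^{(1)}_{\infty,t+2,0}$. Its span is an $S^{\cH}$-module,
so $\cI\subseteq Y_1$. Choose $r_0\geq\max\{r_1,N(\beta)\}$ such that the nodes
of $Y_1$ of degree at most $N(\beta)$ lie in one block of
$\Gamma^{(1)}_{r_0,t+2,0}$, and let $r\geq r_0$. By Lemma~\ref{lem:descent}, the
set $\cI_{\leq(r+\beta)/2}$ lies in one block of $\Gamma^{(1)}_{r,t+2,0}$.

By (F2), $S^{\cH}$ has homogeneous generators of degree at most $|\cH|$. Take a
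product of generators of total degree at most $r+c$. Cut it after the first
factor at which the degree reaches $(r+c)/2$, or at the end if there is no such
factor. Both parts have degree at most $(r+\beta)/2$. So $S^{\cH}_{\leq r+c}$
lies in the span of the products of two elements of $\cI_{\leq(r+\beta)/2}$, and
\begin{equation}\label{eq:full}
 \cI_{\leq r+c}\subseteq\cB_{r,t+2}.
\end{equation}

Finally, let $Y$ be any block of $\Gamma^{(i)}_{\infty,t+2,k}$ and let
$u\in Y_{\leq r-d_k}$. We have $\RH(u^2)\neq0$, and $u$ is an $S^{\cH}$-linear
combination of $Y_{\leq N}$. Hence there is $v\in Y_{\leq N}$ with
\[
 \RH\big(g_k\ip uv\big)=g_k\RH(uv)\neq0 .
\]
This means that $g_k\ip uv$ meets $\cI$. Its degree is at most $r+c$, so it meets
$\cB_{r,t+2}$ by \eqref{eq:full}. Thus $u$ is equal or adjacent to $v$ in
$\Gamma^{(i)}_{r,t+3,k}$, and $Y_{\leq r-d_k}$ lies in one block of this graph.
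Proposition~\ref{prop:transfer} with $m=r$ gives $f^{r,t+3}=f^r$.
\end{proof}

\subsection{Asymptotic Convergence}

\begin{corollary}\label{cor:conv}
Fix $s\geq4$, or $s\geq2$ if the basis is split or has independent squares.
\begin{enumerate}
\item If the quadratic module generated by $g_1,\ldots,g_\ell$ in $S$ is
Archimedean, then $\lim_{r\to\infty}f^{r,s}=f^*$.
\item If $f^*-f^r=O(r^{-\alpha})$ for some $\alpha>0$, then
$f^*-f^{r,s}=O(r^{-\alpha})$.
\item If $f^r=f^*$ for some $r$, then $f^{r,s}=f^*$ for all large $r$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems~\ref{thm:split} and~\ref{thm:general} give a constant $\kappa$ with
$f^{\lfloor r/\kappa\rfloor}\leq f^{r,s}\leq f^*$ for all large $r$. In the
Archimedean case, $f^r\to f^*$ by \cite{Put93,Las01}.
\end{proof}

\begin{remark}
A cheaper variant in \cite[Rem.~3.4]{KMMW25} omits the diagonal squares $\ip ww$
from the initial support. Isolated nodes count as blocks in
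Definition~\ref{def:tsp}, so these squares enter the support after one iteration.
Theorems~\ref{thm:split} and~\ref{thm:general} and Corollary~\ref{cor:conv}
therefore hold for this variant with all sparsity orders increased by one.
\end{remark}

\section{Concluding Remarks and Open Questions}\label{sec:conclusion}

For large relaxation orders, the sparsity order can be fixed in advance without
changing the bound. The proofs also explain the blocks: they are the images of
projections in $\R[\cH]$, where $\cH$ takes over the role of the sign symmetries
in \cite{WML21}. Two questions remain.

\subsection{The Optimal Order for Arbitrary Bases}

We do not know whether the orders $4$ and $5$ in Theorem~\ref{thm:general} can be
lowered to $2$. Two of the iterations serve only to obtain \eqref{eq:density},
and the squares of a basis alone can span too small a space for this purpose.
There are real univariate polynomials $p$ of degree $d$, with all $d+1$
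coefficients nonzero, such that $p^2$ has $o(d)$ terms \cite{CD91}. The dilates
$p(\lambda x)$ for $d+1$ distinct values of $\lambda$ form a basis in degree at
most $d$, and their squares span a space of dimension $o(d)$.

\subsection{Small Relaxation Orders}

The threshold in Theorem~\ref{thm:split} is far above the relaxation orders used
in the benchmarks of \cite{KMMW25}, and we do not claim that it is sharp. The
constants $\kappa$ and $r_0$ in Theorem~\ref{thm:general} depend on the basis and
the data, and the proof does not bound them. It would be useful to know the least
valid threshold for cyclic, dihedral and symmetric groups.

\appendix

\section{Lifting Automorphisms of the Invariant Ring}\label{app:lift}

Step 2 below is the classical argument of \cite{Got69,Pri67}. It uses the
Chevalley--Shephard--Todd theorem in the following form: the quotient of $\CC^n$
by a finite linear group is smooth at the image of a point if and only if the
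stabilizer of that point is generated by complex reflections. In Steps 1 and 3,
the diagonal squares are used to deal with reflections and to make the lift real.

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Applying $\eps_i$ to the first hypothesis shows that $\cS^{(i)}_{\leq N}$
generates $\eps_iS$ over $B$. In particular, $A$ is generated over $B$ by the
finitely many basis invariants $e$ of degree at most $N$, and $e^2\in B$ for each
of them. So $F:=\Frac A$ is a finite Galois extension of $F_0:=\Frac B$. Every
$\gamma\in\Gal(F/F_0)$ sends each such $e$ to $\pm e$, and thus restricts to a
graded automorphism of $A$.

Every element of $\cH$ also sends each such $e$ to $\pm e$, and thus preserves
$A$. We obtain a homomorphism $\cH\to\Gal(F/F_0)$ with kernel
$\Gal(\R(x)/F)=\cG$. So $\cH$ is finite. The equality $\R(x)^{\cH}=F_0$ follows
once this homomorphism is onto. Fix $\gamma\in\Gal(F/F_0)$.

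\emph{Step 1: removing reflections.} Let $\cG^+:=\cG\cap\mathrm{SL}_n(\R)$. This
group contains no complex reflection, since a real one has determinant $-1$. We
extend $\gamma$ to a graded automorphism of $S^{\cG^+}$.

Suppose that $\cG^+\neq\cG$. Then $\det$ is a nontrivial character with values
$\pm1$. The corresponding space $\eps_iS$ is nonzero by faithfulness, so it
contains a node $w$ of degree at most $N$. We have $\R(x)^{\cG^+}=F(w)$ and
$w^2=\ip ww\in B$. Therefore $\gamma$ extends to $F(w)$ by $w\mapsto w$. The
extension preserves $S^{\cG^+}=A\oplus\eps_iS$, which is the integral closure of
$A$ in $F(w)$. It preserves degrees, because $\gamma(v)=\gamma(vw)/w$ and
$vw\in A$ for $v\in\eps_iS$.

\emph{Step 2: a complex linear lift.} Now $\gamma$ defines an automorphism $\psi$
of the variety $\CC^n/\cG^+$ that commutes with the scaling action of $\CC^*$.
Let $U\subseteq\CC^n$ be the set of points with trivial stabilizer in $\cG^+$.
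Its complement is a finite union of subspaces of codimension at least two, so $U$
is connected and simply connected. By the Chevalley--Shephard--Todd theorem,
$U/\cG^+$ is the smooth locus of the quotient, so $\psi$ preserves it.

As $U\to U/\cG^+$ is a universal covering, $\psi$ lifts to a biholomorphic map
$T:U\to U$. By Hartogs' theorem, $T$ extends holomorphically to $\CC^n$. On the
connected set $\CC^*\times U$, the maps $(\lambda,Z)\mapsto T(\lambda Z)$ and
$(\lambda,Z)\mapsto\lambda T(Z)$ lift the same map and agree for $\lambda=1$. So
they are equal, and $T$ is linear. Thus $T\in\mathrm{GL}_n(\CC)$ and
$a\circ T=\gamma(a)$ for all $a\in A$.

\emph{Step 3: the lift is real.} Let $\rho\in B$ be the sum of $\ip ww$ over all
nodes $w$ of degree one. By \eqref{eq:unity}, the $\cG$-translates of these nodes
span $S_1$. So $\rho$ is a positive definite quadratic form. Choose real
coordinates in which $\rho=x_1^2+\cdots+x_n^2$. Since $\rho\circ T=\rho$, we have
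$T^{-1}=T^{\top}$.

For $a\in A$, both $a$ and $\gamma(a)$ have real coefficients, so
$a\circ\overline T=a\circ T$. Hence $T\,\overline T{}^{-1}$ fixes $A$ pointwise
and belongs to $\cG$, by Galois theory over $\CC$. But
$T\,\overline T{}^{-1}=T\,\overline T{}^{\top}$ is Hermitian and positive
definite. Having finite order, it is the identity. So $T$ is real, and $T^{-1}$
is an element of $\cH$ that acts on $A$ as $\gamma$.
\end{proof}

\end{document}
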